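# About the Cost of an Unknown Support in Centrally Private Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of Lipschitz and Sobolev densities of integer smoothness $\beta$, in squared $L^2$ loss and under central privacy, without treating the radius $L$ of the class as a constant. A large radius lets the density concentrate on a small unknown set. Write $\alpha=\epsilon$ for $(\epsilon,\delta)$-differential privacy with $0\le\delta\le\epsilon/3$, and $\alpha=\sqrt\rho$ for $\rho$-zero concentrated privacy. For $1/n\le\alpha\le1$, we determine the minimax rate on $[0,1]$ uniformly in $L\ge1$. The two regimes of Lalanne, Garivier and Gribonval (2023) persist up to $L=(n\alpha)^\beta$, where a third one begins. When $L/(n\alpha)^\beta\to\infty$ and $\delta/\epsilon\to0$, even a constant privacy budget degrades the rate. If, in addition, the smallest mass that can be located privately tends to zero, we obtain the exact asymptotic risk. Its constant is the best constant in a Gagliardo–Nirenberg inequality for non-negative functions. Under approximate privacy, the same formula holds on $\mathbb R^d$, where it is attained by an estimator that only knows an upper bound on $\beta$.

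## 1 Introduction

Differential privacy limits what a released statistic can reveal about any one record. A basic question is how much accuracy this costs. For densities of smoothness $\beta$ on $[0,1]$, Lalanne, Garivier and Gribonval (2023), henceforth LGG, prove a lower-bound of order
$$\max\Big\{n^{-\frac{2\beta}{2\beta+1}},\ (n\alpha)^{-\frac{2\beta}{\beta+1}}\Big\},$$
where $\alpha$ is $\epsilon$ or $\sqrt\rho$. They match it, or nearly match it, with histogram and projection estimators. In the resulting picture there are two regimes, a constant budget is free, and the usual notions of privacy all cost about the same.

The second regime only appears when the budget is allowed to vary. The bounds of LGG still hide one parameter, the radius $L$ of the class, which has a concrete meaning. Rescaling a density from $[0,T]$ to $[0,1]$ multiplies its Lipschitz constant by $T^2$. A large $L$ is thus what one faces when only a loose range is known for the data, and the real line is the limiting case.

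This article asks how far the picture of LGG extends when $L$ is free, and what replaces it afterwards.

### 1.1 Related work

Centrally private density estimation goes back to Wasserman and Zhou (2010) for a constant budget, and to Barber and Duchi (2014) for a variable one. Lalanne and Gadat (2024) extend LGG to the hypercube and adapt to the smoothness up to logarithmic factors. Cai, Chakraborty and Vuursteen (2025) study the cost of adaptation in a federated model. Lalanne et al. (2026) add Laplace noise to compactly supported wavelets, whose small $\ell_1$ sensitivity avoids the loss that LGG incur under pure privacy. These works fix the domain and the radius. We claim no novelty for the rate at fixed $L$ on $[0,1]$.

For discrete data, thresholding noisy counts is the standard way to handle a large domain (Korolova et al., 2009; Bun, Nissim and Stemmer, 2016). The order of the threshold is known for each notion of privacy (Bun and Steinke, 2016; Balcer and Vadhan, 2018), and Acharya, Sun and Zhang (2021) treat $\ell_2$ estimation on large alphabets. The logarithms in our rates are the ones that this literature suggests. Desfontaines et al. (2022) find the optimal $(\epsilon,\delta)$-private rule for keeping a cell when neighboring datasets differ by adding a record. We also borrow truncated noise from Geng et al. (2020), and the plan of locating the data before estimating from Karwa and Vadhan (2018).

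Without privacy, rates on unbounded domains are due to Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014), among others. Golubev (1992) shows that the exact Sobolev risk on the line is given by Pinsker's constant. Our lower-bound uses a sparse prior in the tradition of Donoho et al. (1992). Donoho (1994) obtains sup-norm constants from an extremal problem, which is similar in spirit to what happens here in $L^2$. To our knowledge, neither the rate uniform in $L$ nor the constants below were known under central privacy.

### 1.2 Contributions

The new regime is governed by a *critical mass* $m$, below which an isolated bump cannot be located privately. The worst densities consist of about $1/m$ such bumps, each with the largest $L^2$ norm that smoothness allows. Table 1 gives the results for the two classes of LGG.

| | Lipschitz ($\beta=1$) | Sobolev, periodic or not |
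|---|---|---|
| $u\le1$ (Theorem 2) | $\asymp\max\{(L/n)^{2/3},\,u\}$ | $\asymp\max\{(L/n^\beta)^{\frac2{2\beta+1}},\,u^{\frac2{\beta+1}}\}$ |
| $u\ge1$, $m\le1$ (Theorem 2) | $\asymp\sqrt{Lm}$ | $\asymp(Lm^\beta)^{\frac2{2\beta+1}}$ |
| $n\alpha m\to\infty$, $m\to0$ (Theorem 3) | $\sim\frac23\sqrt{Lm}$ | $\sim\kappa\,(Lm^\beta)^{\frac2{2\beta+1}}$ |
| Value of $\lambda$ | $\max\{1,\frac12\ln u\}$ | $\max\{1,\frac2{2\beta+1}\ln u\}$ |

*Table 1: Minimax risk on $[0,1]$ for $L\ge1$, $1/n\le\alpha\le1$ and $\delta\le\epsilon/3$. Here $u=L/(n\alpha)^\beta$, and $\kappa$ is defined in (1). The count $nm$ equals $\lambda/\epsilon$ under pure privacy, $\sqrt{\lambda/\rho}$ under concentrated privacy, and $\min\{\lambda,\ln(\epsilon/\delta)\}/\epsilon$ under approximate privacy.*

Theorem 3 also covers $\mathbb R^d$. For instance, fix $\epsilon\in(0,1]$ and $c>0$, and take $\delta=n^{-c}$. The minimax risk over densities on $\mathbb R$ with $\int f'^2\le L^2$ is then
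$$(1+o(1))\;3\left(\frac{c\,L\ln n}{4\pi\,n\epsilon}\right)^{2/3}.$$
The numerical factor comes from the sharp form of Nash's inequality. Theorem 4 shows that on $\mathbb R^d$, adaptation to the radius and to a bounded smoothness costs nothing, even in the constant.

Section 2 fixes the setting. Section 3 introduces the estimator and proves its optimality. Section 4 treats adaptation. Complete proofs are in the appendices.

## 2 Central Differential Privacy and Smoothness Classes

**Privacy.** Two datasets in $\mathcal X^n$ are neighbors if they differ in at most one entry. A mechanism $\mathfrak M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathfrak M(\mathbf X)\in S)\le e^\epsilon\,\mathbb P(\mathfrak M(\mathbf X')\in S)+\delta$$
for all neighbors and all events $S$. Pure privacy is the case $\delta=0$. The mechanism is $\rho$-zCDP if $D_\gamma(\mathfrak M(\mathbf X)\|\mathfrak M(\mathbf X'))\le\rho\gamma$ for all neighbors and all $\gamma>1$, where $D_\gamma(P\|Q)=\frac1{\gamma-1}\ln\int(dP/dQ)^\gamma dQ$.

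We set $\alpha=\epsilon$ or $\alpha=\sqrt\rho$ accordingly. *Throughout, $1/n\le\alpha\le1$ and $0\le\delta\le\epsilon/3$.*

**Classes.** The sample space is $\mathcal X=[0,1]$, in which case $d=1$, or $\mathcal X=\mathbb R^d$. Fix an integer $\beta\ge1$ and an exponent $q\in[2,\infty]$ with conjugate $q'$. Put
$$|f|_{\beta,q}=\Big\|\Big(\sum_{|j|=\beta}(\partial^jf)^2\Big)^{1/2}\Big\|_{L^q},\qquad s=\frac\beta d+\frac1{q'}.$$
Let $\Theta_L$ be the set of densities on $\mathcal X$ that are locally in $W^{\beta,q}$ and satisfy $|f|_{\beta,q}\le L$. The minimax risk from $n$ i.i.d. observations is
$$R=\inf_{\hat f\text{ private}}\ \sup_{f\in\Theta_L}\ \mathbb E\|\hat f-f\|_2^2 .$$

On $[0,1]$, the choice $(\beta,q)=(1,\infty)$ gives the Lipschitz class of LGG. For $q=2$, $\Theta_L$ contains their Sobolev and periodic Sobolev classes. Our lower-bounds only use smooth densities that equal the same constant near $0$ and $1$, so every result on $[0,1]$ also holds for these two classes.

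**The constant.** Define
$$\kappa=\sup\Big\{\|\psi\|_2^2:\ \psi\in C_c^\infty(\mathbb R^d),\ \psi\ge0,\ \textstyle\int\psi=1,\ |\psi|_{\beta,q}\le1\Big\}.\tag{1}$$
It is finite by Lemma 1 below. By scaling and mollification, $\kappa$ is the best constant in the Gagliardo–Nirenberg inequality
$$\|g\|_2^2\le\kappa\,|g|_{\beta,q}^{1/s}\,\|g\|_1^{2-1/s}\tag{2}$$
for non-negative, compactly supported $g\in W^{\beta,q}$.

For Lipschitz functions on the line, $\kappa=2/3$ (Appendix B). For $(\beta,q)=(1,2)$, (2) is Nash's inequality, whose sharp form is due to Sz.-Nagy (1941) for $d=1$ and to Carlen and Loss (1993) in general. For $d=1$, the extremal function is $(1+\cos x)\mathbf 1_{|x|\le\pi}$ and $\kappa=3/(4\pi)^{2/3}$.

**The critical mass.** On $[0,1]$, let $u=L/(n\alpha)^\beta$ and $\lambda=\max\{1,\frac1s\ln u\}$. On $\mathbb R^d$, let $\lambda=\infty$. There we only consider $(\epsilon,\delta)$-DP with $\delta>0$, for a reason given after Lemma 5. Define
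$$\Lambda=\begin{cases}\min\{\lambda,\ln(\epsilon/\delta)\}&\text{under }(\epsilon,\delta)\text{-DP},\\ \sqrt\lambda&\text{under }\rho\text{-zCDP},\end{cases}\tag{3}$$
so that $1\le\Lambda<\infty$. Finally, set
$$m=\frac{\Lambda}{n\alpha},\qquad H=(Lm^{\beta/d})^{1/s},\qquad h=(m/H)^{1/d}.$$
These are the mass, height and width of a critical bump. They satisfy $(Lh^\beta)^{q'}=H$.

The letter $C$ and the symbols $\asymp,\lesssim$ hide constants that depend only on $\beta,q,d$ and the integer $\bar\beta$ introduced next.

## 3 Screened Histogram Estimators

A private histogram pays for noise in every bin, including the empty ones. We therefore first select a region that carries mass, and then estimate the density on that region only.

Fix an integer $\bar\beta\ge\beta$, equal to $\beta$ outside Section 4. Cut $\mathcal X$ into a grid of cubes of side $b$, called *bins*. On $[0,1]$ we require $1/b$ to be an integer. Let $\Pi_b$ be the $L^2$ projection onto the functions that are polynomials of degree less than $\bar\beta$ on each bin. Its range has an orthonormal basis $(\phi_{B,l})$ obtained by rescaling one fixed polynomial basis to each bin $B$. Thus $\Pi_b$ also acts on finite measures, such as the empirical measure $P_n$.

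The selection uses lopsided noise. For $\eta\in(0,1/8]$, put $a=(1-4\eta)\alpha$ and $t=\Lambda/a$. Take $r=1$ under DP and $r=2$ under zCDP. Let $Z$ have density $\varphi\propto e^{-V}$, where
$$V(z)=(az)^r\ \text{ for }z\ge0,\qquad V(z)=(\eta a|z|)^r\ \text{ for }z<0 .$$
Under DP with $\Lambda=\ln(\epsilon/\delta)$, we further condition $Z$ on $Z<t$. We call this the *truncated case*. It always applies on $\mathbb R^d$.

Given an integer $K\ge1$, the estimator $\hat f_b$ is built as follows.

1. Group the bins into *cells*, which are cubes of $K^d$ bins, using a uniformly random offset in $\{0,\dots,K-1\}^d$. On $[0,1]$, the two end cells may be incomplete.
2. Keep the cell $Q$ if $nP_n(Q)+Z_Q\ge t$, where the $Z_Q$ are independent copies of $Z$. On $[0,1]$, also keep the first two and the last two cells. Let $A$ be the union of the kept cells.
3. On $A$, output $\Pi_bP_n$ with independent Laplace noise of scale $\Delta/(\eta\alpha)$ added to each coefficient. Here $\Delta=Cb^{-d/2}/n$ bounds the $\ell_1$ sensitivity of the coefficient vector. Outside $A$, output $0$.

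In the truncated case an empty cell never passes the test, so only finitely many cells need to be examined.

### 3.1 General utility of screened histograms

We start with standard properties of $\Pi_b$.

**Lemma 1 (Piecewise polynomials).** *For every finite signed measure $\nu$, we have $|\Pi_b\nu|\le Cb^{-d}|\nu|(B)$ on each bin $B$. In particular, $\|\Pi_b\nu\|_2^2\le Cb^{-d}$ for probability measures. For $f\in\Theta_L$,*
$$\|f-\Pi_bf\|_q\le CLb^\beta,\qquad\|f-\Pi_bf\|_2^2\le C(Lb^\beta)^{q'},\qquad\mathbb E\|\Pi_bP_n-\Pi_bf\|_2^2\le\frac C{nb^d}.$$

For an integer $w\ge1$, a *window* is an open axis-parallel cube of side $wh$. It is *light* if it lies in $\mathcal X$ and has $f$-mass at most $(1+9\eta)m$. Let $D_w$ be the set of points $x$ such that every window containing $x$ is light. This deterministic set is the region that the selection is allowed to miss.

**Lemma 2 (General utility).** *Let $m\le1$, $\vartheta\in(0,1]$, $b\ge\vartheta h$ and $K\ge w/\vartheta$. For every $f\in\Theta_L$,*
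$$\|\hat f_b-f\|_2^2\le\int_{D_w}f^2+4\|f-\Pi_bf\|_2^2+\mathcal E_b,$$
*where $\mathcal E_b\ge0$ is a random variable with*
$$\mathbb E\,\mathcal E_b\le\frac{Cm}{\vartheta b^d}\Big(\frac wK+\frac{K^d}{\eta^4\Lambda}\Big).$$

The first term will dominate. The next lemma bounds it with the sharp constant.

**Lemma 3 (Energy of the light region).** *For every $\zeta\in(0,1/8]$ there is an integer $w(\zeta)$, depending only on $\zeta,\beta,q,d$, such that for all $\eta\le\zeta$ and $f\in\Theta_L$,*
$$\int_{D_{w(\zeta)}}f^2\le(\kappa+C\zeta)H.$$

The three lemmas are proved in Appendices B, C and D.

### 3.2 Privacy and tuning

**Lemma 4 (Privacy of the selection).** *Step 2 is $((1-2\eta)\epsilon,\delta)$-DP when $r=1$, and $(1-2\eta)^2\rho$-zCDP when $r=2$.*

The proof is in Appendix E. Replacing a record raises one count and lowers another, and symmetric noise pays for both moves. With the noises of LGG, keeping an empty cell with probability $e^{-\lambda}$ would take a threshold of about $2\lambda/\epsilon$ or $\sqrt{2\lambda/\rho}$. The long left tail of $Z$ makes the downward move almost free, which removes the factors $2$ and $\sqrt2$.

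**Theorem 1 (Privacy and utility).** *Suppose that $m\le1$ and, on $[0,1]$, that $u\ge1$. For every $\eta\in(0,1/8]$, one can choose $b$ and $K$ so that $\hat f_b$ is private and*
$$\sup_{f\in\Theta_L}\mathbb E\|\hat f_b-f\|_2^2\le\Big(\kappa+C\eta+\frac{C_\eta}\Lambda\Big)H,$$
*where $C_\eta$ depends only on $\eta,\beta,q,d$.*

*Proof.* Step 3 is $\eta\alpha$-DP, so privacy follows from Lemma 4 and composition. Take $\vartheta=\eta/2$, $w=w(\eta)$, $K=\lceil w\vartheta^{-d-2}\rceil$ and $b\in[\eta h/2,\eta h]$. On $[0,1]$ we have $H\ge1$ and $h\le1$, so $1/b$ can be chosen to be an integer.

Lemma 1 gives $\|f-\Pi_bf\|_2^2\le CH(b/h)^{\beta q'}\le C\eta H$. Since $m/b^d\le\vartheta^{-d}H$, Lemmas 2 and 3 give the bound. ∎

### 3.3 Lower-bounds and minimax optimality

**General framework.** We hide $k$ bumps of mass $p$, each in one of its own $M$ possible positions. The case $M=2$ is Assouad's method. Taking $M$ large produces both the logarithms and the constant.

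Let $\Lambda_M$ be given by (3) with $\ln M$ in place of $\lambda$, and define
$$\Sigma(N)=\begin{cases}(2e^{\alpha N}-1)\,e^{-\Lambda_M}&\text{under DP},\\ \exp\big(-(\Lambda_M-\alpha N)_+^2\big)&\text{under zCDP}.\end{cases}$$

**Lemma 5 (Hidden bumps).** *Let $\psi$ be admissible in (1) and supported in $(0,\ell)^d$, with $\ell\ge1$. Let $k\ge1$ and $M\ge2$ be integers, and let $p,b>0$ satisfy $k^{1/q}p\,b^{-ds}\le L$. On $\mathbb R^d$, assume $kp=1$. On $[0,1]$, assume $kp\le1$ and $kM\ell b\le1$. Then, with $N\sim\mathrm{Bin}(n,p)$,*
$$R\ge\|\psi\|_2^2\;kp^2b^{-d}\;\mathbb E\big(1-\Sigma(N)\big)_+ .$$

The proof is in Appendix F. It also applies to pure DP and zCDP on $\mathbb R^d$. Taking $k=1$ and $M\to\infty$ there gives $R\ge\kappa L^{1/s}$ for every $n$. This is why we require $\delta>0$ on $\mathbb R^d$.

#### 3.3.1 Rates for every radius

**Theorem 2 (Minimax rate, uniformly in $L$).** *On $[0,1]$, for every $L\ge1$,*
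$$R\asymp\begin{cases}\max\Big\{(L/n^\beta)^{\frac2{2\beta+1}},\ u^{\frac2{\beta+1}}\Big\}&\text{if }u\le1,\\[1mm] \big(L\min\{1,m\}^\beta\big)^{1/s}&\text{if }u\ge1.\end{cases}$$

*Proof idea.* When $u\le1$, the hardest bumps fill the interval, and one can afford to keep every bin. When $u\ge1$, they exhaust the unit mass before filling the interval. Their positions then become the main unknown. The full proof is in Appendix G.

If one tracks $L$, the bias–variance calculation of LGG gives the private term $u^{2/(\beta+1)}$ for histograms, and for projections under zCDP. Theorem 2 shows that the resulting rate cannot be improved for $u\le1$. For larger $u$, and as long as $m\le1$, it improves to $u^{1/s}\Lambda^{\beta/s}$ and no further. The gain is polynomial because $1/s<2/(\beta+1)$.

#### 3.3.2 The exact constant

**Theorem 3 (Exact minimax risk).** *Fix $\beta$, $q$ and the sample space, either $[0,1]$ or $\mathbb R^d$. Along any sequence of sample sizes, radii and privacy parameters such that $\Lambda\to\infty$ and $m\to0$,*
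$$R=(1+o(1))\;\kappa\,\big(Lm^{\beta/d}\big)^{1/s}.$$

*Proof idea.* The upper-bound is Theorem 1. For the lower-bound, we use near-extremizers of (2) whose mass is just below $m$. Any given bump is located with vanishing probability, so its whole squared norm is lost. The full proof is in Appendix H.

**On the cost of privacy.** By Lemma 1, the non-private estimator $\Pi_bP_n$ achieves risk $C(Ln^{-\beta/d})^{1/s}$. In the setting of Theorem 3, privacy therefore multiplies the risk by at least a constant times $(\Lambda/\alpha)^{\beta/(ds)}$. This factor diverges even for a constant budget.

**On the notions of privacy.** On $[0,1]$, suppose that $\rho=\epsilon^2$, $\lambda\to\infty$ and $\lambda=o(n\epsilon)$. The risk under pure DP is then asymptotically $\lambda^{\beta/(2s)}$ times the risk under zCDP. Relaxing to $(\epsilon,\delta)$-DP brings no first-order gain as long as $\ln(\epsilon/\delta)\ge\lambda$.

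## 4 Exact Optimality without Knowing the Class

On $\mathbb R^d$, the critical mass $m=\ln(\epsilon/\delta)/(n\epsilon)$ does not depend on the class. Only the bin size has to be learned.

**Theorem 4 (Sharp adaptation).** *Fix $d$ and $\bar\beta$. Let $(\epsilon_n,\delta_n)$ satisfy $\delta_n>0$, $\delta_n/\epsilon_n\to0$ and $m\to0$. There are $(\epsilon_n,\delta_n)$-DP estimators $\hat f$ on $\mathbb R^d$, depending only on $n,\epsilon_n,\delta_n,d,\bar\beta$, such that for every fixed integer $1\le\beta\le\bar\beta$, every fixed $q\in[2,\infty]$ and every fixed $L>0$,*
$$\sup_{f\in\Theta_L}\mathbb E\|\hat f-f\|_2^2=(1+o(1))\;\kappa\,\big(Lm^{\beta/d}\big)^{1/s}.$$

*Proof idea.* We choose $b$ by a rule in the style of Lepski (1991), applied to the norms of the increments $(\Pi_{b/2}-\Pi_b)P_n$. After normalization, these norms have sensitivity $O(1/n)$, while we only need them to precision $o(\sqrt m)$. A vanishing share of the budget is therefore enough. The full proof is in Appendix I.

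## 5 Conclusion

The two-regime description of central privacy holds up to the radius $L\asymp(n\alpha)^\beta$. Beyond it, and on unbounded domains, the main cost is that of finding where the density lives. This cost separates the notions of privacy and persists at a constant budget. Its leading constant is given by a sharp functional inequality.

We have not determined the constant when $\Lambda$ stays bounded. Other losses, non-integer smoothness, budgets $\alpha>1$ and adaptation on $[0,1]$ are also not covered.

## A Useful results from the literature

**Fact 1** (Dwork and Roth, 2014; Bun and Steinke, 2016).

- Adding independent Laplace noise of scale $\Delta/\epsilon$ to a vector of $\ell_1$ sensitivity $\Delta$ is $\epsilon$-DP, and $\epsilon$-DP implies $\epsilon^2/2$-zCDP.
- Under adaptive composition, the parameters $(\epsilon,\delta)$ add, and so do the parameters $\rho$. Post-processing preserves them.
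- For datasets that differ in $N$ entries, the guarantees become $\big(N\epsilon,\ \delta\frac{e^{N\epsilon}-1}{e^\epsilon-1}\big)$ and $N^2\rho$.

**Fact 2** (Bramble–Hilbert lemma; Brenner and Scott, 2008, Chapter 4). Let $U$ be the unit cube and $g\in W^{\beta,q}(U)$. There is a polynomial $P$ of degree less than $\beta$ such that $\|\partial^j(g-P)\|_{L^q(U)}\le C|g|_{\beta,q,U}$ for all $|j|<\beta$. Here $|g|_{\beta,q,U}$ is the seminorm computed on $U$.

Since all norms on these polynomials are equivalent, it follows that
$$\|\partial^jg\|_{L^q(U)}\le C\big(\|g\|_{L^1(U)}+|g|_{\beta,q,U}\big),\qquad|j|<\beta.\tag{4}$$

**Fact 3** (Talagrand's inequality; Bousquet, 2002). Let $\mathcal F$ be a separable symmetric class of functions with $|F|\le B$ and $PF^2\le v$ for all $F\in\mathcal F$. Let $Y=\sup_{F\in\mathcal F}(P_n-P)F$. With probability at least $1-e^{-z}$,
$$Y\le2\,\mathbb EY+C\big(\sqrt{vz/n}+Bz/n\big).$$

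## B Proof of Lemma 1, and the Lipschitz constant

Each bin carries a bounded number of basis functions, and $|\phi_{B,l}|\le Cb^{-d/2}$. This gives the pointwise bound. It also bounds the variance by $n^{-1}\sum_{B,l}\int\phi_{B,l}^2f\le C/(nb^d)$.

By the pointwise bound, $\Pi_b$ is bounded on $L^1(B)$ and on $L^q(B)$. It reproduces polynomials of degree less than $\beta$. After rescaling and summing over bins, Fact 2 therefore shows that $e=f-\Pi_bf$ satisfies $\|e\|_q\le CLb^\beta$. We also have $\|e\|_1\le C$. Hölder's inequality $\|e\|_2^2\le\|e\|_1^{2-q'}\|e\|_q^{q'}$ concludes. ∎

**The value $\kappa=2/3$.** Let $g\ge0$ be $1$-Lipschitz on $\mathbb R$, with compact support and integral $1$. Put $F(y)=\int(g-y)_+$. For almost every $y>0$, the set $\{g>y\}$ is a union of intervals of total length $-F'(y)$. An interval of length $l$ contributes at most $l^2/4$ to $F(y)$. Hence $F'\le-2\sqrt F$, and so $F(y)\le(1-y)_+^2$. It follows that $\int g^2=2\int_0^\infty F\le2/3$, with equality for $g(x)=(1-|x|)_+$.

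## C Proof of Lemma 2

Put $\tau=nm=\Lambda/\alpha$. Then $\tau\ge\Lambda$ and $\tau\le t\le(1+8\eta)\tau$.

**Number of kept cells.** The density of $Z$ is non-increasing on $[0,\infty)$, so it is at most $2/t$ on $[t/2,\infty)$. Hence
$$\mathbb P(c+Z\ge t)\le\mathbb P(Z\ge t)+2c/t$$
for every $c\ge0$, the case $c\ge t/2$ being trivial. Summed over the cell counts, the last term contributes at most $2n/t\le2/m$, whatever the data.

In the truncated case, $\mathbb P(Z\ge t)=0$. Otherwise $\mathcal X=[0,1]$ and $\Lambda^r=\lambda$. Since $V(t+z)\ge V(t)+V(z)$ for $z\ge0$, we then have $\mathbb P(Z\ge t)\le e^{-\lambda}$. The number of cells is at most
$$\frac1b\le\frac H{\vartheta m}\le\frac{e^\lambda\Lambda}{\vartheta m}.$$
Including the four end cells, the expected number of kept cells is at most $7\Lambda/(\vartheta m)$ in all cases.

**Missed cells.** Consider a cell of $f$-mass $\mu m$ with $\mu\ge1+9\eta$. Its count has mean $\tau\mu$ and variance at most $\tau\mu$. Moreover $\mathbb EZ^2\le C/(\eta\alpha)^2$ and $\tau\mu-t\ge\eta\tau\mu/3$. Markov's inequality for the square gives
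$$\mu\,\mathbb P(\text{the cell is not kept})\le\mu\,\frac{\tau\mu+C/(\eta\alpha)^2}{(\eta\tau\mu/3)^2}\le\frac C{\eta^4\Lambda}.\tag{5}$$
For $\mu<1+9\eta$, the left-hand side is at most $3$.

Let $\mu_xm$ be the $f$-mass of the cell that contains $x$, and take $x\notin D_w$. If $\mathcal X=[0,1]$ and $x$ is within $wh\le Kb$ of an endpoint, then $x\in A$ always.

Otherwise $x$ lies in a window of mass greater than $(1+9\eta)m$. Over the random offset, a cell boundary cuts this window with probability at most $d(wh/b+1)/K\le2dw/(\vartheta K)$. When the window is not cut, (5) applies to the cell of $x$. Therefore
$$\mathbb E[\mu_x\mathbf 1_{x\notin A}]\le\frac{6dw}{\vartheta K}+\frac C{\eta^4\Lambda}\qquad\text{for }x\notin D_w.\tag{6}$$

**Decomposition of the loss.** By distinguishing whether or not $|\Pi_bf|\le f/2$, and then using Lemma 1, we get the pointwise bound
$$f^2\le4(f-\Pi_bf)^2+2f|\Pi_bf|\le4(f-\Pi_bf)^2+Cmb^{-d}\mu_xf .$$
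We use it outside $A\cup D_w$. On $A$, the error is the sum of $\Pi_bf-f$, of $\Pi_bP_n-\Pi_bf$, and of the Laplace noise $\Xi$. The claimed inequality thus holds with
$$\mathcal E_b=3\|\Pi_bP_n-\Pi_bf\|_2^2+3\|\Xi\|_2^2+Cmb^{-d}\int_{\mathcal X\setminus D_w}\mu_x\mathbf 1_{x\notin A}\,f(x)\,dx .$$

The first term has expectation at most $C/(nb^d)\le Cmb^{-d}/\Lambda$. Since $1/(n\alpha)=m/\Lambda$, the second has expectation at most
$$C\cdot\frac{\Lambda}{\vartheta m}\cdot K^d\cdot\frac{b^{-d}m^2}{\eta^2\Lambda^2}=\frac{Cm}{\vartheta b^d}\cdot\frac{K^d}{\eta^2\Lambda}.$$
The third is bounded by (6) and $\int f=1$. ∎

## D Proof of Lemma 3

We apply (2) in each light window and average over the windows, in the manner of the IMS localization used in mathematical physics.

**Rescaling.** Put $k=1/m$ and $g(x)=f(hx)/H$. Then $\int g=k$ and $|g|_{\beta,q}\le k^{1/q}$. With $D=D_w/h$, we have $\int_{D_w}f^2=(H/k)\int_Dg^2$.

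Windows become the cubes $I_y=y+(0,w)^d$. Let $\mathcal Y$ be the set of $y$ whose window is light, equipped with the measure $dy/w^d$. Define
$$\mu_y=\int_{I_y}g,\qquad e_y=|g|_{\beta,q,I_y}.$$
On $\mathcal Y$ we have $\mu_y\le1+9\zeta\le3$. By Fubini's theorem,
$$\|\mu\|_{L^1(\mathcal Y)}\le k,\qquad\|\mu\|_{L^q(\mathcal Y)}\le3k^{1/q},\qquad\|e\|_{L^q(\mathcal Y)}\le k^{1/q}.$$

**Cut-offs.** Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\zeta$. Set $\chi_y=\chi((\cdot-y)/w)$.

Summing (4) over the unit cubes of $I_y$, and using $\|\cdot\|_{\ell_q}\le\|\cdot\|_{\ell_1}$, gives $\|\partial^jg\|_{L^q(I_y)}\le C(\mu_y+e_y)$ for $|j|<\beta$. The constant does not depend on $w$. Every derivative of $\chi_y$ of order between $1$ and $\beta$ is bounded by $C_\chi/w$. For $w=w(\zeta)$ large enough, Leibniz's rule therefore yields
$$|g\chi_y|_{\beta,q}\le\tilde e_y:=e_y+\zeta(e_y+\mu_y),\qquad\|\tilde e\|_{L^q(\mathcal Y)}\le(1+4\zeta)k^{1/q}.$$

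**Averaging.** For $x\in D$, every $y$ with $\chi_y(x)\ne0$ belongs to $\mathcal Y$. Hence, by (2),
$$(1-\zeta)\int_Dg^2\le\int_{\mathcal Y}\|g\chi_y\|_2^2\le\kappa\int_{\mathcal Y}\tilde e^{\,1/s}\mu^{2-1/s}.$$
Since $(2-\frac1s)-(1-\frac1{qs})=\frac{\beta}{ds}\in(0,1)$, we have $\mu^{2-1/s}\le(1+9\zeta)\mu^{1-1/(qs)}$. As $qs>1$ and $1/s<2$, Hölder's inequality gives
$$\int_{\mathcal Y}\tilde e^{\,1/s}\mu^{1-1/(qs)}\le\|\tilde e\|_{L^q(\mathcal Y)}^{1/s}\,\|\mu\|_{L^1(\mathcal Y)}^{1-1/(qs)}\le(1+4\zeta)^2k .$$
Thus $\int_Dg^2\le(\kappa+C\zeta)k$. ∎

## E Proof of Lemma 4

Fix the offset. The cell counts of $\mathbf X$ either equal those of its neighbor $\mathbf X'$, or are obtained from them by raising one count and lowering another by $1$. We bound the privacy loss of the whole vector of noisy counts. Note that $(1+2\eta)a\le(1-2\eta)\alpha$.

**The case $r=1$.** We have $\varphi(z-1)\le e^a\varphi(z)$ and $\varphi(z+1)\le e^{\eta a}\varphi(z)$. Without truncation, the likelihood ratio is therefore at most $e^{(1+\eta)a}$.

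With truncation, the same bound holds unless the noise of the raised cell falls in $[t-1,t)$. Before conditioning, $\mathbb P(Z>0)=\eta\,\mathbb P(Z\le0)$. Since $t\ge1$, the exceptional event has probability at most
$$\eta(e^a-1)e^{-at}\le2\eta\epsilon\cdot\frac\delta\epsilon\le\delta .$$

**The case $r=2$.** Fix $\gamma>1$ and put $\sigma=a^2\gamma(\gamma-1)$. For $\theta=\pm1$, a change of variable gives
$$e^{(\gamma-1)D_\gamma(Z+\theta\|Z)}=\mathbb E\,e^{G_\theta(Z)},\qquad G_\theta(y)=V(y)-\gamma V(y+\theta(\gamma-1))+(\gamma-1)V(y+\theta\gamma).$$
The expression $G_\theta$ is linear in $V$. It is non-negative for convex functions, and it equals $\gamma(\gamma-1)$ for the function $y^2$. Since $a^2y^2-V(y)$ is convex, $G_\theta\le\sigma$. In particular,
$$D_\gamma(Z+1\|Z)\le a^2\gamma .$$

For the downward shift, write $V(y)=\eta^2a^2y^2+(1-\eta^2)a^2y_+^2$. Then $G_{-1}(y)=\eta^2\sigma$ for $y\le0$. If $\sigma\le1$, the bound $\mathbb P(Z>0)\le\eta$ gives
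$$\mathbb E\,e^{G_{-1}(Z)}\le e^{\eta^2\sigma}+\eta(e^\sigma-1)\le e^{\eta^2\sigma}(1+2\eta\sigma).$$

If $\sigma>1$, we split the positive half-line in two.

- For $0<y<\gamma$, we have $G_{-1}(y)\le\eta^2\sigma+V(y)$. Hence $\varphi(y)e^{G_{-1}(y)}\le\varphi(0)e^{\eta^2\sigma}$.
- For $y\ge\gamma$, we have $\varphi(y)e^{G_{-1}(y)}=\varphi(y-\gamma+1)^\gamma\varphi(y-\gamma)^{1-\gamma}\le\varphi(y-\gamma)$. This integrates to $\mathbb P(Z>0)$.

Therefore $\mathbb E\,e^{G_{-1}(Z)}\le e^{\eta^2\sigma}(1+\gamma\varphi(0))$. Now $\varphi(0)\le2\eta a/\sqrt\pi$, and $a\le1$ implies $\gamma a\le1+\sqrt\sigma\le2\sigma$. So $\gamma\varphi(0)\le3\eta\sigma$.

In both cases $D_\gamma(Z-1\|Z)\le(\eta^2+3\eta)a^2\gamma$. Rényi divergences add over independent coordinates, so the total is at most $(1+2\eta)^2a^2\gamma$. ∎

## F Proof of Lemma 5

**Packing construction.** Choose $kM$ disjoint cubes $x_{ij}+(0,\ell b)^d$ in $\mathcal X$, and let $\psi_{ij}=pb^{-d}\psi((\cdot-x_{ij})/b)$. For $\omega\in\{1,\dots,M\}^k$, set
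$$f_\omega=(1-kp)+\sum_{i=1}^k\psi_{i\omega_i}.$$
This is a smooth density, and $|f_\omega|_{\beta,q}\le k^{1/q}pb^{-ds}\le L$. We draw $\omega$ uniformly.

**Reduction to guessing.** The $\psi_{ij}$ are orthogonal, with squared norm $\|\psi\|_2^2p^2b^{-d}$. Let $c_i\in\mathbb R^M$ collect the coefficients of $\hat f-(1-kp)$ on $(\psi_{ij})_j$, and let $(\mathbf e_j)$ be the canonical basis of $\mathbb R^M$. Bessel's inequality gives
$$\|\hat f-f_\omega\|_2^2\ge\|\psi\|_2^2\,p^2b^{-d}\sum_i\|c_i-\mathbf e_{\omega_i}\|^2 .$$
Let $(\varpi_j)$ be the posterior law of $\omega_i$ given $\hat f$. Then
$$\mathbb E\big[\|c_i-\mathbf e_{\omega_i}\|^2\,\big|\,\hat f\big]\ge1-\sum_j\varpi_j^2\ge1-\max_j\varpi_j .$$
With $\hat\omega_i$ the posterior mode, we obtain
$$\mathbb E\|\hat f-f_\omega\|_2^2\ge\|\psi\|_2^2\,p^2b^{-d}\sum_{i=1}^k\mathbb P(\hat\omega_i\ne\omega_i).\tag{7}$$

**Coupling.** Generate each observation from a label, which indicates the background or one of the $k$ bumps, and from a position relative to that component. These variables are independent of $\omega$.

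Fix $i$, and let $N\sim\mathrm{Bin}(n,p)$ be the number of observations with label $i$. Condition on all labels, all relative positions and the other coordinates of $\omega$. The $M$ values of $\omega_i$ then give $M$ datasets that differ in at most $N$ entries. Let $Q_1,\dots,Q_M$ be the corresponding laws of $\hat\omega_i$. It remains to show that the conditional success probability $M^{-1}\sum_jQ_j(j)$ is at most $\Sigma(N)$.

**Under DP.** Group privacy gives $Q_j(j)\le e^{N\epsilon}Q_1(j)+(e^{N\epsilon}-1)\delta/\epsilon$. We average over $j$ and use $\max\{1/M,\delta/\epsilon\}=e^{-\Lambda_M}$.

**Under zCDP.** Group privacy and Hölder's inequality give $Q_j(j)\le(e^{\gamma\rho N^2}Q_1(j))^{1-1/\gamma}$ for all $\gamma>1$. By concavity, the average over $j$ is at most
$$\exp\big((\gamma-1)\alpha^2N^2-(1-1/\gamma)\Lambda_M^2\big).$$
For $0<\alpha N<\Lambda_M$, the choice $\gamma=\Lambda_M/(\alpha N)$ gives $\Sigma(N)$. For $N=0$, the success probability is $1/M=\Sigma(0)$. For $\alpha N\ge\Lambda_M$, we have $\Sigma(N)=1$. ∎

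## G Proof of Theorem 2

Here $d=1$, so $s+1/q=\beta+1$.

**Upper-bounds.** If $u\le1$, keep every bin and spend the whole budget on Laplace noise. By Lemma 1 and $\|\cdot\|_2\le\|\cdot\|_q$, the risk is at most
$$C\Big(L^2b^{2\beta}+\frac1{nb}+\frac1{(n\alpha b)^2}\Big).$$
Taking $1/b=\lceil\min\{(nL^2)^{1/(2\beta+1)},(n\alpha L)^{1/(\beta+1)}\}\rceil$ gives the claim.

If $u\ge1$ and $m\le1$, apply Theorem 1 with $\eta=1/8$. If $m>1$, output $0$. Indeed, Lemma 1 with $1/b=\lceil L^{1/s}\rceil$ shows that $\|f\|_2^2\le CL^{1/s}$ on $\Theta_L$.

**Privacy overhead.** Fix one admissible $\psi$ in Lemma 5. For a small constant $c\le(2\ell)^{-s}$, set
$$p=c\min\{1,m\},\qquad k=\Big\lfloor\min\Big\{\frac1p,\Big(\frac{L}{(2\ell)^sp}\Big)^{\frac1{\beta+1}}\Big\}\Big\rfloor,$$
$$b=(k^{1/q}p/L)^{1/s},\qquad M=\Big\lfloor\frac1{\ell kb}\Big\rfloor .$$
Then $k\ge1$ and
$$(kb)^s=k^{\beta+1}p/L\le\min\{(2\ell)^{-s},(Lp^\beta)^{-1}\}.\tag{8}$$

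Since $p\ge c/(n\alpha)$, (8) gives $M\ge\max\{2,(c^\beta u)^{1/s}/(2\ell)\}$. Hence $\lambda\le C\ln(e/c)\ln M$, and so $\Lambda\le C\ln(e/c)\Lambda_M$, with $C$ independent of $c$. For $c$ small enough,
$$\mathbb E[\alpha N]\le c\Lambda\le\Lambda_M/16 .$$
By Markov's inequality, $\alpha N\le\Lambda_M/8$ with probability at least $1/2$. On this event $\Sigma(N)\le2^{-3/4}<3/5$. Under DP this follows from $2x-1\le x^2$ and $\Lambda_M\ge\ln2$. Under zCDP it follows from $(7/8)^2\ge3/4$.

Lemma 5 and (8) now give
$$R\gtrsim\frac{(kp)^2}{kb}\gtrsim\min\big\{1,(Lp^\beta)^{\frac2{\beta+1}}\big\}\cdot\max\big\{1,(Lp^\beta)^{1/s}\big\}.$$
This is of order $u^{2/(\beta+1)}$ if $u\le1$, and of order $(L\min\{1,m\}^\beta)^{1/s}$ if $u\ge1$.

**Recovering the non-private term.** Suppose $u\le1$, so that $L\le n^\beta$. Use the packing of Appendix F with
$$M=2,\qquad k=\big\lceil C_0(nL^2)^{\frac1{2\beta+1}}\big\rceil,\qquad b=\frac1{2\ell k},\qquad p=(2\ell)^{-s}Lk^{-\beta-1}.$$
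For $C_0$ large enough, $kp\le1/2$, so every $f_\omega$ is at least $1/2$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is at most
$$2n\|f_\omega-f_{\omega'}\|_2^2\le CnL^2k^{-2\beta-1}\le1/2,$$
again for $C_0$ large enough. By Pinsker's inequality, $\mathbb P(\hat\omega_i\ne\omega_i)\ge1/4$. Then (7) gives $R\gtrsim(kp)^2\asymp(L/n^\beta)^{2/(2\beta+1)}$. ∎

## H Proof of Theorem 3

On $[0,1]$, the condition $\Lambda\to\infty$ forces $u\to\infty$. Theorem 1 therefore applies eventually on both sample spaces, and gives $\limsup R/H\le\kappa+C\eta$ for every $\eta\le1/8$.

For the lower-bound, fix $\eta\in(0,1/2)$ and choose $\psi$ in (1) with $\|\psi\|_2^2\ge(1-\eta)\kappa$. Set
$$k=\Big\lceil\frac1{(1-\eta)m}\Big\rceil,\qquad p=\frac1k,\qquad b^{ds}=\frac{p^{1/q'}}L .$$
Then $k^{1/q}pb^{-ds}=L$ and $p\le(1-\eta)m$. Since $m\to0$, we also have $p\sim(1-\eta)m$. Hence
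$$kp^2b^{-d}=pb^{-d}=(Lp^{\beta/d})^{1/s}\ge(1-\eta-o(1))H .$$

On $\mathbb R^d$, take $M=\lceil e^\Lambda\rceil$. On $[0,1]$, take $M=\lfloor p/(\ell b)\rfloor$. There $H=e^\lambda\Lambda^{\beta/s}$ eventually, so $M\ge e^\lambda$ eventually. In both cases $\Lambda_M\ge\Lambda$.

The variable $\alpha N$ has mean at most $(1-\eta)\Lambda$ and variance at most $\alpha\Lambda\le\Lambda$. Thus $\Lambda_M-\alpha N\to\infty$ in probability, and $\mathbb E(1-\Sigma(N))_+\to1$. Lemma 5 yields $\liminf R/H\ge(1-\eta)^2\kappa$. Letting $\eta\to0$ concludes. ∎

## I Proof of Theorem 4

By Theorem 3, only the upper-bound is needed.

**The estimator.** Put
$$\eta=\min\Big\{\tfrac18,\ \min\{\Lambda,1/m\}^{-1/(14d^2)}\Big\},\qquad K=\lceil\eta^{-2d-3}\rceil,\qquad J=\lceil\log_2(1/m)\rceil .$$
Let $b_j=2^{-j}$. For $0\le j<J$, define the seminorm
$$S_j(\nu)=b_j^{d/2}\,\|(\Pi_{b_{j+1}}-\Pi_{b_j})\nu\|_2 .$$
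By Lemma 1, $S_j(P_n)$ has sensitivity at most $C_1/n$, where $C_1$ depends only on $\bar\beta$ and $d$. Let $\tilde S_j$ be $S_j(P_n)$ plus independent Laplace noise of scale $C_1J/(n\eta\epsilon)$.

Let $\hat\jmath$ be the least $j\in\{0,\dots,J\}$ such that $\tilde S_i\le\eta\sqrt m$ for all $j\le i<J$. We release $\hat f=\hat f_{b_{\hat\jmath}}$. The three stages use the budgets $\eta\epsilon$, $((1-2\eta)\epsilon,\delta)$ and $\eta\epsilon$, so $\hat f$ is $(\epsilon,\delta)$-DP.

**Preliminaries.** Fix $\beta,q,L$. The estimates below hold for large $n$, uniformly over $\Theta_L$, and their constants may now depend on $L$. We have
$$\eta\to0,\qquad\eta\ge m^{1/14},\qquad\eta^{-13d^2}=o(\min\{\Lambda,1/m\}),\qquad h\asymp m^{1/(\beta q'+d)}.$$
In particular, $h\to0$ and $\eta^2h/m\to\infty$. Lemma 1 with $b=1$ shows that $\|f\|_2$ is bounded.

Let $Y_j=S_j(P_n-f)$. Lemma 1 gives $\mathbb EY_j^2\le C/n\le Cm/\Lambda$. The Laplace scale above is at most $m^{3/4}$. Hence $E_j=|\tilde S_j-S_j(f)|$ satisfies
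$$\mathbb EE_j^2\le\eta^2m.\tag{9}$$

**The selected bins are not too small.** Let $j^*\le J$ be such that $b_{j^*}\in[\eta^2h,2\eta^2h)$. For $j^*\le j<J$, Lemma 1 gives
$$S_j(f)^2\le Cb_j^dH(b_j/h)^{\beta q'}\le Cm(b_j/h)^2\le\eta^2m/9 .$$

The variable $Y_j$ is the supremum of $(P_n-P)F$ over $F=b_j^{d/2}\phi$, where $\phi$ runs over the unit sphere of the range of $\Pi_{b_{j+1}}-\Pi_{b_j}$. On each bin $B$ of side $b_{j+1}$, we have $F^2\le C\|\phi\|_{L^2(B)}^2$. Thus $|F|\le C$ and
$$PF^2\le C\max_BP(B)\le C\|f\|_2\,h^{d/2},$$
which is bounded by a positive power of $m$.

Apply Fact 3 with $z=(d+2)\ln(1/m)$. With probability at least $1-m^{d+2}$, it gives $Y_j\le C\sqrt{m/\Lambda}\le\eta\sqrt m/3$. The Laplace noise exceeds $\eta\sqrt m/3$ with probability at most $\exp(-m^{-1/7}/3)$. A union bound over $j$ yields
$$\mathbb P(\hat\jmath>j^*)\le m^{d+1}.$$

Given the data and $\hat\jmath$, at most $2/m$ cells are kept on average, by Appendix C. The conditional expected loss is therefore at most
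$$C\big(1+b_J^{-d}+K^d\eta^{-2}m\,b_J^{-d}\big)\le Cm^{-d}.$$
So the event $\{\hat\jmath>j^*\}$ contributes $O(m)=o(H)$ to the risk.

**The bias is negligible.** Let $j_1\le J$ be such that $b_{j_1}\in[\eta^{1/d}h/2,\eta^{1/d}h)$. For $\hat\jmath\le j<J$, we have $S_j(f)\le\eta\sqrt m+E_j$. Since the projections are nested,
$$\|f-\Pi_{b_{\hat\jmath}}f\|_2^2\le\|f-\Pi_{b_{j_1}}f\|_2^2+\sum_{j<j_1}b_j^{-d}(\eta\sqrt m+E_j)^2 .$$
By Lemma 1 and (9), the expectation is at most $C(\eta^{1/d}+\eta)H=o(H)$.

**Conclusion.** Fix $\zeta\in(0,1/8]$ and $w=w(\zeta)$. For large $n$, Lemma 2 applies with $\vartheta=\eta^2$ to every $b_j$ with $j\le j^*$. For the analysis, regard all the estimators $\hat f_{b_j}$ as computed with independent internal randomness, only one of them being released. On $\{\hat\jmath\le j^*\}$,
$$\|\hat f-f\|_2^2\le\int_{D_w}f^2+4\|f-\Pi_{b_{\hat\jmath}}f\|_2^2+\sum_{j\le j^*}\mathcal E_{b_j}.$$

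The bounds on $\mathbb E\,\mathcal E_{b_j}$ form a geometric series. Since $2d^2+5d+6\le13d^2$, their sum is at most
$$CH\eta^{-2d-2}\Big(\frac wK+\frac{K^d}{\eta^4\Lambda}\Big)\le CH\Big(w\eta+\frac{\eta^{-13d^2}}\Lambda\Big)=o(H).$$
By Lemma 3, the maximal risk is at most $(\kappa+C\zeta+o(1))H$. The estimator does not depend on $\zeta$, so we may let $\zeta\to0$. ∎
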